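\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ck}{\mathbf{c}_k}

\newtheorem{pr}{Proposition}
\newtheorem{thm}[pr]{Theorem}
\newtheorem{df}[pr]{Definition}

\title{A Simple Proof of the Adaptive Communication Bound\\for Distributed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider dynamic averaging, a distributed online learning protocol in which local learners average their models only after one of them has moved far from a common reference vector. Kamp, Boley, Mock, Keren, Schuster, and Sharfman showed that its communication is at most proportional to its cumulative loss. We prove their theorem, with the same constant, by summing one inequality about a single round. The proof needs no violation counts for individual learners and no reasoning about their trajectories. The same inequality also yields the bound, up to a factor of three, for a version of the protocol with partial synchronization.
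\end{abstract}

\section{Introduction}
We consider a \defemph{distributed online learning system} in which $k$ learners each process their own data stream and occasionally exchange models. If they do so on a fixed schedule, as in the mini-batch method of \citet{dekel2012}, communication grows linearly with time, even when nothing is left to learn. The \defemph{dynamic averaging} protocol of \citet{kamp2014dynamic} instead communicates in response to changes of the local models, which it detects by geometric monitoring \citep{sharfman2007}. \citet[Theorem~2]{kamp2014adaptive} proved that the communication of a simplified version of this protocol is bounded by a multiple of its loss, and \citet{kamp2016} carried the argument over to kernel models.

That argument is the only earlier proof we know of. It counts the threshold violations of each learner, bounds each count by a path length through a worst-case trajectory, converts path length into loss, and combines the learners by a union bound. In this paper, we keep its underlying idea that moving a model costs loss, but track just one number: the total distance of the local models from the reference vector. Loss pays for every increase of this number, and every synchronization lowers it by at least a fixed amount. This is an instance of the potential method of amortized analysis \citep{tarjan1985}. An accumulator that is emptied at a threshold is also familiar from integrate-and-fire sampling (see, e.g., \citet{feichtinger2009}). No result from the literature is used in our proofs.

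\section{Loss and Communication of Distributed Online Learning Protocols}
We adopt the setting of \citet{kamp2014adaptive}. An online learning algorithm $A=(W,\varphi,f)$ on an input space $Z$ consists of a model space, here the Euclidean space $W=\R^n$, an \defemph{update rule} $\varphi:Z\times W\to W$, and a \defemph{loss function} $f:Z\times W\to\R_+$. In round $t$, learner $l\in[k]$ holds a model $w_{t,l}$, receives an input $z_{t,l}$, suffers the loss $f(z_{t,l},w_{t,l})$, and computes the \defemph{updated model}
\[
u_{t,l}=\varphi(z_{t,l},w_{t,l})\enspace .
\]
A \defemph{protocol} $P$ then turns the updated models into the models $w_{t+1,1},\dots,w_{t+1,k}$ of the next round, possibly by communicating. We write $C_P(T,k)$ for its \defemph{cumulative communication} in the first $T$ rounds and
\[
L_P(T,k)=\sum_{t=1}^T\sum_{l=1}^k f(z_{t,l},w_{t,l})
\]
for its \defemph{cumulative loss}. Upper bounds on these quantities that are valid for all inputs are denoted by $\mathbf{C}_P(T,k)$ and $\mathbf{L}_P(T,k)$. They are compared with a loss bound $\mathbf{L}_A(kT)$ for a single learner that sees all $kT$ inputs.

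\begin{df}[\citealp{kamp2014adaptive}]
A protocol $P$ is called \defemph{consistent} if $\mathbf{L}_P(T,k)\in\bigO(\mathbf{L}_A(kT))$, and \defemph{adaptive} if $\mathbf{C}_P(T,k)\in\bigO(k\,\mathbf{L}_A(kT))$.
\end{df}

\section{A Communication Bound for the Dynamic Averaging Protocol}
The theorem of \citet{kamp2014adaptive} concerns update rules for which there is a constant $C$ with
\begin{equation}\label{eq:update}
\|w-\varphi(z,w)\|\leq C f(z,w)\qquad\text{for all } z\in Z,\ w\in W\enspace .
\end{equation}
It also assumes that $\varphi$ is \defemph{$f$-proportional convex}, i.e., that $\varphi$ moves $w$ towards its projection onto a closed convex set $\Gamma_z$, by a distance of at least a fixed multiple of the loss. We need only \eqref{eq:update}.

Dynamic averaging has a threshold $\Delta>0$ and maintains a \defemph{reference vector} $r_t$. As in the original analysis, all learners start from $w_{1,l}=r_1$. A \defemph{violation} occurs in round $t$ if $\|u_{t,l}-r_t\|>\sqrt{\Delta}$ for some learner $l$. With $\overline{u}_t=\frac1k\sum_l u_{t,l}$, each round is of one of two kinds.
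\begin{enumerate}
\item[(i)] In a \defemph{silent round} nothing is sent, $r_{t+1}=r_t$, and $w_{t+1,l}=u_{t,l}$ for all $l$.
\item[(ii)] In a \defemph{full synchronization}, which takes place only upon a violation, at most $\ck$ bytes are sent and $w_{t+1,l}=r_{t+1}=\overline{u}_t$ for all $l$.
\end{enumerate}
This description covers the protocol that synchronizes upon every violation. It also covers the \defemph{dynamic averaging operator} $\sigma_\Delta$, which synchronizes exactly when the \defemph{divergence}
\[
\frac1k\sum_{l=1}^k\|u_{t,l}-\overline{u}_t\|^2=\frac1k\sum_{l=1}^k\|u_{t,l}-r_t\|^2-\|\overline{u}_t-r_t\|^2
\]
exceeds $\Delta$, because the right-hand side is at most $\Delta$ in the absence of a violation.

\begin{thm}[\citealp{kamp2014adaptive}]\label{thm:main}
For every update rule satisfying \eqref{eq:update} and every input sequence, dynamic averaging satisfies
\[
C_P(T,k)\leq \ck\frac{C}{\sqrt{\Delta}}\,L_P(T,k)\leq \ck\frac{C}{\sqrt{\Delta}}\,\mathbf{L}_P(T,k)\enspace .
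\]
\end{thm}
\begin{proof}
Let $\Phi_t=\sum_{l}\|w_{t,l}-r_t\|$, and let $v_t$ be $1$ if round $t$ synchronizes and $0$ otherwise. Then
\begin{equation}\label{eq:round}
\Phi_{t+1}+\sqrt{\Delta}\,v_t\;\leq\;\sum_{l=1}^k\|u_{t,l}-r_t\|\;\leq\;\Phi_t+C\sum_{l=1}^k f(z_{t,l},w_{t,l})\enspace .
\end{equation}
If $v_t=0$, the left inequality is an equality. If $v_t=1$, it holds because $\Phi_{t+1}=0$ and one term of the middle sum exceeds $\sqrt{\Delta}$. The right inequality is the triangle inequality combined with \eqref{eq:update}. Since $\Phi_1=0\leq\Phi_{T+1}$, summing over $t\leq T$ gives $\sqrt{\Delta}\sum_t v_t\leq C\,L_P(T,k)$, and round $t$ costs at most $\ck v_t$.
\end{proof}

For fixed $C$ and $\Delta$ and with $\ck\in\bigO(k)$, it follows that dynamic averaging is adaptive whenever it is consistent. Consistency is a separate question, studied by \citet{kamp2014dynamic}, and is not part of the theorem.

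The potential also makes a repair of the earlier proof unnecessary. That proof identifies $\|w_{t,l}-w_{t+1,l}\|$ with $\|w_{t,l}-u_{t,l}\|$, which in general fails in rounds that average. To correct this, one cuts every trajectory at the synchronizations and treats the pieces separately. Inequality \eqref{eq:round} holds in all rounds as it stands.

\paragraph{Partial synchronization.}
The rest of this section is not needed for Theorem~\ref{thm:main}. \citet{kamp2014adaptive} also describe \defemph{partial synchronization}, which resolves a violation by averaging a proper subset of the models and keeps the reference vector. Their proof, like the one above, assumes that all synchronizations are full. Some such assumption is necessary: with partial synchronization, a limit of $\ck$ bytes per round does not by itself imply the bound.

To see this, let $k\geq3$, $W=\R$, $Z=[0,2]$, $\Delta=1$, $r_1=0$, and
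\[
f(z,w)=\max\{0,z-w\}\enspace ,\qquad \varphi(z,w)=\max\{z,w\}\enspace .
\]
This rule projects onto $\Gamma_z=[z,\infty)$ and moves the model by exactly the loss, so it is $f$-proportional convex and $C=1$. An update raises the sum of the models by its loss, averaging preserves that sum, and all models stay in $[0,2]$. Hence $\mathbf{L}_P(T,k)=2k$ is a loss bound for every $T$. Now fix $T$. In every round, give learner $1$ the input $a=1/(1-2^{-T})\in(1,2]$ and all others the input $0$. Learner $1$ moves to $a$ and causes a violation. If it is averaged with learner $2$ each time, then by induction both hold $a(1-2^{-t})\leq1$ after round $t\leq T$, so the violation is resolved. Thus all $T$ rounds communicate, whereas the bound $2k\ck$ does not depend on $T$.

A \defemph{hedging strategy} prevents this by forcing a full synchronization once a violation counter reaches $k$ (see \citealp[Algorithm~1]{kamp2018}). We analyze the following version. Rounds without a violation are silent. Upon a violation, a coordinator either forces a full synchronization or starts from the set $B$ of violating learners. While $B\neq[k]$ and the average $\overline{u}_B$ of the updated models in $B$ satisfies $\|\overline{u}_B-r_t\|>\sqrt{\Delta}$, it enlarges $B$ to at most twice its size. The learners in the final set $B$ adopt $\overline{u}_B$, and the others keep their updated models. If $B=[k]$, the synchronization is full and resets the reference vector. We assume that synchronizing $B$ costs at most $\ck|B|/k$, as is the case when every participant sends and receives one model.

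\begin{pr}
If \eqref{eq:update} holds and the coordinator never performs more than $k$ partial synchronizations without a full one in between, then this protocol satisfies
\[
C_P(T,k)\leq 3\,\ck\frac{C}{\sqrt{\Delta}}\,L_P(T,k)\enspace .
\]
\end{pr}
\begin{proof}
Split the rounds $1,\dots,T$ into phases by cutting after each full synchronization. Fix a phase that communicates, and let $\lambda$ be its loss multiplied by $C/\sqrt{\Delta}$. It suffices to show that the phase costs at most $3\ck\lambda$. For every nonempty $B$, the triangle inequality gives
\begin{equation}\label{eq:average}
|B|\,\|\overline{u}_B-r_t\|\leq\sum_{l\in B}\|u_{t,l}-r_t\|\enspace ,
\end{equation}
so $\Phi_{t+1}\leq\sum_l\|u_{t,l}-r_t\|$ holds for partial synchronizations as well. The phase starts with potential $0$, and therefore the right half of \eqref{eq:round} yields $\sum_l\|u_{t,l}-r_t\|\leq\lambda\sqrt{\Delta}$ in each of its rounds.

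Consequently, a round with a violation has fewer than $\lambda$ violating learners, and in particular $\lambda>1$. By \eqref{eq:average}, every set that the coordinator enlarges also has fewer than $\lambda$ members. Each partial synchronization thus has fewer than $2\lambda$ participants. The phase contains at most $k$ of them and at most one full synchronization, so it costs at most $k\cdot2\lambda\ck/k+\ck\leq3\ck\lambda$.
\end{proof}

\section{Conclusion}
The communication bound for dynamic averaging follows by telescoping the total distance of the local models from the reference vector. The same quantity limits the number of learners in a partial synchronization, so that communication remains at most proportional to loss when partial synchronization is hedged by a counter. We have not optimized the factor three. It remains open under which assumptions on the inputs partial synchronization provably saves communication.

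\end{document}
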